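# THE OPTIMAL RATE OF RANDOM SEARCH BY COMPARISONS ON QUASI-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Let $f$ be a quasi-convex function without plateaus on a convex body in $R^n$, and let its optimality region fill a fraction $m$ of an ellipsoid containing the body. We construct a random search that only compares function values and reaches this region after $O(n^2+n\ln(1/m))$ comparisons on average. For $n$ large and $m\le n^{-20n}$ we prove that this order is optimal, even for convex functions on a ball, and that exact function values can save at most a factor of order $\ln n$. Arithmetic is not counted.*

Solis and Wets [1] measure the difficulty of a minimization problem by the volume of its optimality region. If this region fills a fraction $m$ of the feasible set, uniform sampling finds it in about $1/m$ trials. For quasi-convex functions they prove that local random search also converges. Their bound is at least exponential in the dimension $n$, whereas their experiments on $x^Tx$ take a number of evaluations proportional to $n$. They single out the measurement of efficiency as the main open question and propose the expected number of steps as a yardstick. Zabinsky and Smith [2] later showed that about $\ln(1/m)$ steps would suffice if one could sample uniformly among the points better than the current one.

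Here we find what this progress must cost on quasi-convex functions when values are only compared. Once $m$ is small, each reduction of the volume by a constant factor takes of order $n$ comparisons, with no logarithm on either side. We first give the algorithm and its convergence theorem, then a stopping rule, and finally the lower bounds.

The problem is the following.

**P** *Let $S\subset R^n$, $n\ge2$, be a known convex body and $B\supseteq S$ an ellipsoid. Let $f:S\to R$ be a Borel function. Find a point of $\mathcal R$, a level set $\{f<\alpha\}$ or $\{f\le\alpha\}$ of positive volume.*

We write $v$ for volume and put $m=v(\mathcal R)/v(B)$. The only assumption is:

$(H)$ *The sets $\{f<\alpha\}$ are convex, and $v\{f=\alpha\}=0$ whenever $\alpha>\inf f$.*

Every convex function satisfies $(H)$. The second clause excludes functions that are constant outside a small hidden ball.

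At each step a *comparison method* submits two points of $S$ and learns whether $f(\xi)<f(\xi')$. An *evaluation method* submits one point and learns $f(\xi)$. Both may be adaptive and randomized, with unlimited memory and computation. The *cost* $N$ is the number of steps up to and including the first that submits a point of $\mathcal R$. The letters $c,C,n_0$ denote positive absolute constants.

Table 1 lists the orders that we prove for the best worst-case expected cost, when $S=B$ is the unit ball and $n\ge n_0$. The upper bounds hold for both kinds of method.

TABLE 1.

| Problem | Upper bound | Lower bound, comparisons | Lower bound, evaluations |
|---|---|---|---|
| $(H)$, fraction at least $m$, where $m\le n^{-20n}$ | $n\ln\frac1m$ | $n\ln\frac1m$ | $n\ln\frac1m\,/\ln n$ |
| Convex, 1-Lipschitz, accuracy $\epsilon\le n^{-3}$ | $n^2\ln\frac1\epsilon$ | $n^2\ln\frac1\epsilon$, if $\epsilon\le n^{-n}$ | $n^2\ln\frac1\epsilon\,/(\ln n)^2$ |

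The algorithm cuts a log-concave density near its centroid and learns the normal of each cut from comparisons. A number of comparisons proportional to $n$ gives the normal to constant relative accuracy. That is enough at typical points, but the minimizer may lie in a remote corner, and protecting all corners directly costs a further factor $\ln n$. We keep the necessary precision and show that the past cuts predict the new one well enough to pay for it.

Put $d=n+1$ and $\bar x=(x,1)$. We identify an affine function $b$ on $R^n$ with a linear form on $R^d$. For a probability density $q$ let $\|b\|_q^2=\int b^2q$. By Borell's lemma [3] there is an absolute $\kappa\ge1$ such that, for $q$ log-concave and $b\ne0$,

$$\|b\|_q\le\kappa\int|b|\,q,\qquad \int\exp\big(|b|/(\kappa\|b\|_q)\big)\,q\le2. \tag{1}$$

Let $\theta=1/(20\kappa)$ and $\psi(s)=2s+|s|$. A small absolute constant $\sigma>0$ will be fixed in the proof.

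The state of the algorithm is a log-concave density $q$ on $S$ and a norm $V$ on $R^d$. We denote by $K$ the unit ball of $V$ and by $\mathcal L$ the ellipsoid of least volume containing $K$. Define

$$V_b=\Big(1-\frac1d\Big)V+\frac1d|b|,\qquad Z(V)=\int_{(R^d)^d}|\det(Y_1,\dots,Y_d)|^d\,e^{-d\sum_iV(Y_i)}\,dY .$$

Ratios of values of $Z$ do not depend on the linear coordinates used.

We also use a result of Gilbert and Moore [4]. If a finite ordered set carries positive probabilities $p_j$, there is a search by threshold questions that locates each element $j$ with at most $2+\log_2(1/p_j)$ questions.

**Algorithm.**

*Step 0.* Take coordinates in which $B$ is the unit ball. Let $q$ be uniform on $S$, let $V$ be the Euclidean norm, and choose any point of $S$ as the record.

*Step 1.* For this round, use coordinates in which $q$ has mean $0$ and covariance $I$. Choose $0<r\le\theta$ so that $S$ contains the ball of radius $2r$ about $0$. Choose $0<h\le r/2$ as specified in the proof. Draw $y$ uniformly from the ball of radius $r$, and make it the record if it is better.

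To *test* a direction $u$ is to ask whether $f(y+hu/|u|)<f(y)$. By $(H)$ there is a unit vector $\nu$ with $\langle\nu,x-y\rangle\le0$ whenever $f(x)<f(y)$. Steps 2 and 3 read a success as $\langle\nu,u\rangle<0$ and a failure as $\langle\nu,u\rangle>0$.

*Step 2.* Draw a uniformly random orthonormal basis. With $n$ tests, orient its vectors to have nonnegative products with $\nu$. At stage $j=1,2,\dots$, pair the current vectors, leaving one aside if necessary. For each pair, the projection of $\nu$ on their plane lies in the right angle between them. Bisect this angle with $j$ tests, and replace the pair by the unit vector in the middle of the remaining sector. Stop when a single vector $u_0$ is left. The affine function to be learned is

$$a(x)=\langle\nu,x-y\rangle/\langle\nu,u_0\rangle .$$

*Step 3.* Choose a basis $X_1,\dots,X_d$ of $R^d$ in which $\mathcal L$ is the unit ball and $\int\bar x\bar x^Tq$ is diagonal. With $b_i=b(X_i)$ we then have $\|b\|_q^2=\sum\lambda_i^2b_i^2$, where $\lambda_i>0$. If $X_i=(x_i,t_i)$, the question "is $a_i<\tau$?" is a test of the direction $x_i-t_iy-\tau u_0$. Draw $\omega$ uniformly from $[0,1]^d$.

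(a) Let $\Lambda=\theta(\mathbb Z^d+\omega)$. On the points $b\in\Lambda$ with $|b_i|\le2/\lambda_i+\theta$ for all $i$, put probabilities proportional to $Z(V_b)$. Find the point $\tilde a$ of $\Lambda$ nearest to $a$, one coordinate at a time. Use the Gilbert–Moore search for the conditional law of each coordinate, with thresholds midway between grid values.

(b) If $\lambda_i\sqrt d\le1$, set $\hat a_i=\tilde a_i$. Otherwise let $\theta_i=\theta/(\lambda_i\sqrt d)$ and let $\hat a_i$ be the point of $\theta_i(\mathbb Z+\omega_i)$ nearest to $a_i$. Find it by testing consecutive midpoints, starting from the one nearest to $0$. If (b) would take more than $(3+2/\theta)d$ tests in all, abandon it and set $\hat a=0$.

*Step 4.* Replace $q$ by the density proportional to $q\,e^{-\sigma\psi(\hat a)}$, replace $V$ by $V_{\tilde a}$, and return to Step 1.

The density remains log-concave because $\psi$ is convex. The algorithm uses no information on $f$, $\mathcal R$ or $m$ other than the comparisons.

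CONVERGENCE THEOREM (COMPARISON SEARCH). *Suppose that $f$ satisfies $(H)$. For every level set $\mathcal R$ of positive volume, the expected number of comparisons until the record lies in $\mathcal R$ is at most*

$$Cn\big(n+\ln(1/m)\big).$$

The proof needs two lemmas. Given $y$, $\nu$ and the random choices of Steps 2 and 3, the *exact round* is the one in which every test is answered by the sign of $\langle\nu,u\rangle$.

LEMMA 1. *For every $\delta>0$ one can choose $h$, from $\delta$ and the state alone, so that with probability at least $1-\delta$ either $f(y)=\inf f$ or the round coincides with the exact round.*

PROOF. Let $y'$ be uniform in the ball of radius $2h$ about $y$. Put $p(y)=P[f(y')<f(y)\mid y]$, so that $p\le1/2$. Let $E_0$ be the event $f(y)>\inf f$. Outside $E_0$ we have $p=0$, and on $E_0$ a tie has probability zero by $(H)$.

On the event $|y'|\le r$, whose complement has probability at most $2nh/r$, the law of $(y,y')$ is symmetric. Hence $Ep\ge\frac12(P[E_0]-2nh/r)$, that is,

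$$E\big[(\tfrac12-p)1_{E_0}\big]\le nh/r. \tag{2}$$

Fix $0<\eta<1$. A test of a unit vector $u$ with $\langle\nu,u\rangle>\eta$ always fails. Suppose that some unit vector $u$ with $\langle\nu,u\rangle<-\eta$ also fails. The convex set $\{f<f(y)\}$ then misses the center, and therefore half, of the ball of radius $\eta h$ about $y+hu$. That ball lies in the half-ball $\{x:|x-y|\le2h,\ \langle\nu,x-y\rangle\le0\}$. Thus $\frac12-p\ge\frac12(\eta/2)^n$. By (2), the probability that $E_0$ holds and such a $u$ exists tends to $0$ with $h$, uniformly in $f$.

It remains to consider the event that the exact round tests a direction with $|\langle\nu,u\rangle|\le\eta|u|$. In Step 2 the possible directions form a fixed finite set, rotated at random. In Step 3 they have length bounded in terms of the state, and $|\langle\nu,u\rangle|=\langle\nu,u_0\rangle|a_i-\tau|$. Here $\langle\nu,u_0\rangle\ge0.9$ by (5) below, and $\tau$ belongs to a grid with a uniform shift independent of $a$. The probability of this event therefore tends to $0$ with $\eta$, uniformly in $y$ and $\nu$. Choose first $\eta$ and then $h$. ∎

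The second lemma is the source of the saving. Let $\pi_d$ be the volume of the Euclidean unit ball of $R^d$.

LEMMA 2. (a) *For every norm, $Z(V)\ge e^{-3d^2}v(K)^{2d}\pi_d^{-d}$. For the Euclidean norm, $Z(V)\le(2^d\pi_d)^d$.*

(b) *For the grid $\Lambda$ of Step 3,*
$$\sum_{b\in\Lambda}Z(V_b)\le(2e^6/\theta)^d\,Z(V).$$

PROOF. Put $I_p=\int|\det Y|^pe^{-d\sum V(Y_i)}dY$, so that $Z=I_d$.

When $\mathcal L$ is the unit ball, John's theorem [3] gives $u_j\in K$ and $c_j>0$ with $\sum c_ju_ju_j^T=I$ and $\sum c_j=d$. By the Cauchy–Binet formula, some $d$ of these points have squared determinant at least $d!/d^d\ge e^{-d}$. In arbitrary coordinates there are thus $P_1,\dots,P_d\in K$ with $|\det P|\ge e^{-d/2}v(\mathcal L)/\pi_d$.

Let $Y_1,\dots,Y_d$ be independent with density proportional to $e^{-dV}$. They have mean zero, so $E\det(Y+P)=\det P$. Translating the variables by $P$, and using $V(Y_i+P_i)\le V(Y_i)+1$ and Jensen's inequality, we get

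$$I_d\ge e^{-d^2}I_0\,E|\det(Y+P)|^d\ge e^{-3d^2/2}I_0\,\big(v(\mathcal L)/\pi_d\big)^d. \tag{3}$$

Since $I_0=(d!\,d^{-d}v(K))^d\ge(e^{-d}v(K))^d$, the first claim of (a) follows. For the second, use $|\det Y|\le\prod|Y_i|$, $t^de^{-dt/2}\le1$ and $\int_{R^d}e^{-d|Y|/2}dY\le2^d\pi_d$.

For (b), work in the basis of Step 3, where $|Y|\le V(Y)$. If $\zeta$ is uniform on $[-\theta/2,\theta/2]^d$, then $E|\zeta(Y)|\le\theta V(Y)$. By Jensen's inequality,

$$e^{-\sum_i|b(Y_i)|}\le e^{\theta\sum_iV(Y_i)}\,E\,e^{-\sum_i|(b+\zeta)(Y_i)|}.$$

The cubes centered at the points of $\Lambda$ tile the space, and $\int e^{-\sum_i|b(Y_i)|}db=2^d/|\det Y|$. Summing over $b$ and then rescaling $Y$,

$$\sum_bZ(V_b)\le\Big(\frac2\theta\Big)^d\int|\det Y|^{d-1}e^{-(d-1-\theta)\sum V(Y_i)}dY=\Big(\frac2\theta\Big)^d\Big(1-\frac{1+\theta}d\Big)^{-d(2d-1)}I_{d-1}.$$

The middle factor is at most $e^{4d}$, because $d\ge3$ and $\theta\le1/20$. Finally, Hölder's inequality and (3) give $I_{d-1}\le I_d(I_0/I_d)^{1/d}\le e^{3d/2}I_d$. ∎

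PROOF OF THE THEOREM. *Cost of a round.* Step 2 takes at most $n+\sum_jjn2^{1-j}=5n$ tests. Step 3(a) takes at most $2d+\log_2\big(\sum_bZ(V_b)/Z(V_{\tilde a})\big)$. By Lemma 2(b), whatever the answers, a round uses at most

$$Cd+\log_2\big(Z(V)/Z(V_{\tilde a})\big) \tag{4}$$

comparisons.

*Accuracy of an exact round.* Stage $j$ of Step 2 multiplies the sum of the squares $\langle\nu,u\rangle^2$, taken over the current vectors, by at least $\cos^2(2^{-j}\pi/4)$. Hence

$$1\ge\langle\nu,u_0\rangle\ge\prod_{j\ge1}\cos(2^{-j}\pi/4)=\frac{\sin(\pi/4)}{\pi/4}>0.9. \tag{5}$$

It follows that $1\le\|a\|_q\le2$ and $|\int aq|\le1.2\,\theta$. In particular the nearest grid point is among the candidates of Step 3(a). Step 3(b) is not abandoned, since it needs at most $3d+\sum|a_i|/\theta_i\le3d+d\|a\|_q/\theta$ tests.

Given $a$, the rounding errors in the different coordinates are independent, have mean zero, and are at most $\theta/2$ in absolute value. For every $x$ we therefore have

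$$E|\tilde a(x)-a(x)|\le\theta V(\bar x),\qquad E|\hat a(x)-a(x)|\le\theta V(\bar x). \tag{6}$$

Moreover $\|\hat a-a\|_q\le\theta/2$. Thus $\frac12\le\|\hat a\|_q\le3$ and $|\int\hat aq|\le2\theta$, and (1) gives

$$\int\psi(\hat a)\,q\ge\frac1{2\kappa}-4\theta=6\theta .$$

Now use $e^{-t}\le1-t+t^2e^{|t|}$, $|\psi(s)|\le3|s|$ and the second part of (1). For a sufficiently small absolute $\sigma$, which we now fix,

$$\ln\int e^{-\sigma\psi(\hat a)}q\le-\sigma\theta. \tag{7}$$

*Number of rounds.* Let "av" denote the average over $x\in\mathcal R$, and write $\operatorname{av}V$ for the average of $V(\bar x)$. Define

$$\Psi=-\operatorname{av}\ln\big(v(\mathcal R)\,q\big)+\sigma d\operatorname{av}V .$$

Both terms are nonnegative, the first by Jensen's inequality. Initially $\Psi_0\le\ln(1/m)+2\sigma d$.

Fix $y\notin\mathcal R$ and consider the exact round. On $\mathcal R$ we have $f<f(y)$, so $a\le0$ and $\psi(a)=-|a|$. The function $\psi$ is 3-Lipschitz. By (6) and (7), and given $a$, the expected changes in the two terms of $\Psi$ are at most

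$$\sigma\big(-\operatorname{av}|a|+3\theta\operatorname{av}V-\theta\big)\qquad\text{and}\qquad\sigma\big(\operatorname{av}|a|-(1-\theta)\operatorname{av}V\big).$$

Their sum is at most $-\sigma\theta$.

In any round, exact or not, $\tilde a$ and $\hat a$ lie in a bounded set determined by the state. So $\Psi$ changes by at most a number $M$ that depends on the state but not on $f$ or $\mathcal R$. In round $t$ we take $h$ from Lemma 1 with $\delta=2^{-t}/(2M)$. This completes the definition of the algorithm.

Let $T$ be the number of rounds preceding the first one with $y\in\mathcal R$. Then $\Psi_{t\wedge T}+\sigma\theta\,(t\wedge T)+2^{-t}$ is a nonnegative supermartingale. Hence $T$ is almost surely finite and

$$E\Psi_T+\sigma\theta\,ET\le\ln(1/m)+2\sigma d+1. \tag{8}$$

*Total cost.* Let $V_T$ be the norm after $T$ rounds, $K_T$ its unit ball, and $A=\operatorname{av}V_T$. The terms (4) telescope. By Lemma 2(a), the number of comparisons is at most

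$$1+CdT+Cd^2+2d\log_2\big(\pi_d/v(K_T)\big).$$

On at least half of $\mathcal R$ we have $V_T(\bar x)\le2A$. For these $x$, the set $K_T$ contains $t\bar x$ whenever $|t|\le1/(2A)$. Thus $v(K_T)\ge(2A)^{-d}v(\mathcal R)/d$. Since $v(\mathcal R)=m\pi_n$ and $\pi_d\le2\pi_n$,

$$\ln\big(\pi_d/v(K_T)\big)\le\ln(2d)+2dA+\ln(1/m).$$

As $dA\le\Psi_T/\sigma$, the theorem follows from (8). ∎

If $f$ is convex and 1-Lipschitz on the unit ball and $0<\epsilon\le1$, a homothety about a minimizer shows that $\{f\le\min f+\epsilon\}$ has $m\ge(\epsilon/2)^n$. Accuracy $\epsilon$ is then reached with $O(n^2\ln(2/\epsilon))$ expected comparisons.

Several ingredients are borrowed. Cutting at the centroid goes back to Levin [5], and soft updates of a log-concave density appear in [6]. Coordinatewise search with weighted trees is Fredman's device [7]. Lemma 1 is an analogue, for level sets, of the random perturbation argument of Lee, Sidford and Vempala [8]. Normals are estimated from comparisons in [9] and [10]. We believe that the auxiliary norm $V$ and Lemma 2 are new.

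The comparison-based bounds of [9]–[11], like the proof of the linear law of [1] in [12], assume smoothness of $f$ or regularity of its level sets. For nonsmooth convex functions with exact values, polynomial bounds are due to Nemirovski and Yudin [13], and Protasov [14] obtained $O(n^2\ln n\,\ln(1/\epsilon))$ deterministically. With exact values and randomization one can remove the factor $\ln n$ by taking finite differences at a perturbed point, as in [8]. Our theorem reaches the same order with one bit per evaluation, and for all functions satisfying $(H)$.

**Stopping criteria.** The rule of [1] requires a lower bound on the probability of hitting the optimality region. Under $(H)$, a guarantee in terms of volume needs no such knowledge.

Choose $0<m_0<v(S)/v(B)$ and $0<\beta<1$. Make $\lceil\log_2(1/\beta)\rceil$ independent runs of $2Cn(n+\ln(1/m_0))$ comparisons each, and let $x$ be the best record. Then

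$$P\big[\,v\{f<f(x)\}\le m_0\,v(B)\,\big]\ge1-\beta .$$

Indeed, by $(H)$ either some set $\{f<\alpha\}$ has volume exactly $m_0v(B)$, or the set of minimizers has at least this volume. Apply the theorem and Markov's inequality to that set.

**Rates of convergence.** From now on $S=B$ is the unit ball and $n\ge n_0$. The difficult functions are random. A lower bound on the cost averaged over $f$ implies the same bound for some fixed $f$.

LOWER BOUND THEOREM (COMPARISONS). *Let $0<\rho\le n^{-20}$. There is a random convex 1-Lipschitz function $f\ge0$, vanishing on a ball of radius $\rho$ inside $B$, with the following property. With probability at least $1/2$, any comparison method needs more than $cn^2\ln(1/\rho)$ comparisons to reach $\{f\le\rho\,n^{-n/10}\}$.*

The choices $\rho=m^{1/n}$ and $\rho=\epsilon n^{n/10}$ give the two comparison bounds of Table 1. The idea is to hide a chain of slabs inside a thin neighborhood of a random affine subspace. Following the chain forces a method to produce many independent points near that subspace, and those points encode too much information.

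PROOF. *The function.* Put

$$k=4\lfloor n/400\rfloor,\qquad p=k/2,\qquad\delta=n\rho,\qquad\gamma=n^{-9},\qquad\epsilon_j=\delta n^{-10j}.$$

Let $g_1,\dots,g_k,\ell_1,\dots,\ell_k$ be independent standard Gaussian vectors of $R^d$, regarded as affine functions. For $0\le j\le k$ define on $R^n$

$$F_j(x)=\max\Big\{n(|x|-1)_+,\ \max_{i\le k}\big(|g_i(x)|-\delta\big)_+,\ \max_{i\le j}\frac{\epsilon_{i-1}}n\big(|\ell_i(x)|-\gamma\big)_+\Big\},$$

and let $F=F_k$. The first term is inactive on $B$ and will be needed for the next theorem.

Let $\mathcal G$ be the event that all $2k$ vectors have norm at most $n/3$ and vanish at a common point $z$ with $|z|\le1/2$. The common zero of least norm has $E|z|^2=2k/(n-2k-1)\le1/40$, so $P[\mathcal G]\ge4/5$. On $\mathcal G$, the function $F$ is convex and $n$-Lipschitz, and it vanishes on the ball of radius $\rho$ about $z$.

We take $f=F/n$, conditioned on $\mathcal G$. It suffices to show that, without conditioning, the probability that $\mathcal G$ holds and the method submits a point with $F\le\epsilon_k$ within $N$ steps is $o(1)$ as $n\to\infty$. We may fix the random seed of the method.

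*Many independent points must be found.* This part of the argument applies to both kinds of method. On $\mathcal G$ we have two facts.

(i) If $F_j(x)>\epsilon_j$, then $F=F_j$ near $x$. For $|x|<2$ the omitted terms are at most $\epsilon_j$, and for $|x|\ge2$ they are smaller than $n(|x|-1)$.

(ii) If $F_j(x)\le\epsilon_j$, then $|x|<2$, $|g_i(x)|\le2\delta$ for all $i$, and $|\ell_i(x)|\le2\gamma$ for $i\le j$.

For $0\le j<k$, run the method for $N$ steps on $F_j$. Let $x_j$ be the first submitted point with $F_j\le\epsilon_j$, or the origin if there is none. This point is independent of $\ell_{j+1}$, and $|\bar x_j|\ge1$. So, except with probability $kn^{-2}$,

$$|\ell_{j+1}(x_j)|\ge n^{-2}\qquad\text{for all }0\le j<k. \tag{9}$$

Assume (9), $\mathcal G$, and success on $F$. By (i), the runs on $F$ and $F_j$ agree until a point with $F_j\le\epsilon_j$ is submitted. This happens no later than the success, because $F_j\le F$ and $\epsilon_k\le\epsilon_j$. Hence all the $x_j$ occur in the run on $F$ and satisfy (ii).

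Let $X$ have columns $\bar x_0,\dots,\bar x_{k-1}$, and let $L$ have rows $\ell_1,\dots,\ell_k$. Write $s_1\ge s_2\ge\cdots$ for singular values. The entries of $LX$ above the diagonal are at most $2\gamma$ in absolute value. Its lower triangular part $U$ has $\|U\|\le n^2$ and, by (9), $|\det U|\ge n^{-2k}$. Therefore

$$n^{-2k}\le n^{2p}s_p(U)^{p},$$

which gives $s_p(U)\ge n^{-6}$. Since $\|LX-U\|\le n^{-8}$ and $\|L\|\le n^2/2$, we conclude that some $k$ of the submitted points satisfy

$$s_p(X)\ge n^{-8}\qquad\text{and}\qquad|X^Tg_i|\le2\delta\sqrt k\quad\text{for all }i. \tag{10}$$

*Counting.* Suppose that $X$ is fixed, $s_j(X)\ge n^{-8}$, and $g$ is standard Gaussian. Bounding the Gaussian density along the first $j$ singular directions gives, for every vector $w$,

$$P\big[\,|X^Tg+w|\le2\delta\sqrt k\,\big]\le(\rho n^{10})^j. \tag{11}$$

With $N$ comparisons there are at most $2^N$ possible runs, and each contains at most $(2N)^k$ tuples of $k$ points. Since $\rho n^{10}\le\rho^{1/2}$, the probability of (10) is at most

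$$2^N(2N)^k\rho^{k^2/4}.$$

For $N=\lfloor(k^2/8)\log_2(1/\rho)\rfloor$ this is at most $(2N\rho^{k/8})^k$, which tends to $0$ uniformly in $\rho$. ∎

The proof used only that each answer is one bit determined by $f$ in arbitrarily small neighborhoods of the submitted points. The bound therefore holds for all yes-or-no questions of that kind.

Exact values carry unlimited information, yet they gain little.

LOWER BOUND THEOREM (FUNCTION VALUES). (a) *Let $m\le n^{-20n}$. There are $\epsilon>0$ and a random convex function $f$ with $v\{f\le\min f+\epsilon\}\ge m\,v(B)$, such that every evaluation method has expected cost at least $cn\ln(1/m)/\ln n$ for this set.*

(b) *Let $\epsilon\le n^{-3}$. There is a random convex 1-Lipschitz function on which every evaluation method has expected cost at least $cn^2\ln(1/\epsilon)/(\ln n)^2$ for accuracy $\epsilon$.*

PROOF. *Nesting.* Call a random function $F$ on $R^n$ a $(\rho,\eta,N)$-*stage*, where $\rho\le1/2$ and $\eta\le1$, if it has the following properties:

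- It is convex and $n$-Lipschitz, and $F\ge n(|x|-1)_+$.
- It vanishes on a ball of radius $\rho$ whose center $z$ satisfies $|z|\le1/2$.
- With probability at least $1/2$, any evaluation method on $R^n$ needs more than $N$ evaluations to reach $\{F\le\eta\}$.

Take independent copies $F^1,\dots,F^J$ of a stage, with centers $z^1,\dots,z^J$. Put $y_1=0$, $y_{s+1}=y_s+\rho^{s-1}z^s$, $w=\rho\eta/(3n)$, and

$$\phi_s(x)=F^s\big((x-y_s)/\rho^{s-1}\big),\qquad f_s=\max_{j\le s}w^j\phi_j,\qquad f=f_J .$$

The balls of radius $\rho^{s-1}$ about $y_s$ are nested. Thus $f$ is convex and 1-Lipschitz, and it vanishes on a ball of radius $\rho^J$ in $B$.

With $u=(x-y_s)/\rho^{s-1}$ we have $\phi_{s+1}(x)\le n(1+|u|)/\rho$. We also have $1+|u|\le3\max(\phi_s(x),\eta)/\eta$, as one sees by treating $|u|\le2$ and $|u|>2$ separately. Hence

$$w\max(\phi_{s+1},\eta)\le\max(\phi_s,\eta).$$

By induction, all terms of $f$ after the $s$th are at most $w^s\max(\phi_s,\eta)$. So $f=f_s$ wherever $f_s>w^s\eta$, and $f\le w^s\eta$ exactly where $f_s\le w^s\eta$.

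Let $\tau_s$ be the first step with $f\le w^s\eta$, and put $\tau_0=1$. The run up to the submission of point number $\tau_{s-1}$ is independent of $F^s$. From there until $\tau_s$, each answer can be computed from the earlier stages and one value of $F^s$. At step $\tau_s$ we have $\phi_s\le\eta$. Thus, given $\tau_{s-1}<\infty$, we have $\tau_s-\tau_{s-1}\ge N$ with probability at least $1/2$. The expected cost of reaching $\{f\le w^J\eta\}$ is therefore at least $JN/2$.

*Part* (a). We claim that the function $F$ of the preceding proof, with $\rho=n^{-20}$ and conditioned on $\mathcal G$, is a $(\rho,\epsilon_k,k^2/8)$-stage. It suffices to bound the probability of (10) for $N=k^2/8$.

Condition on the $\ell_i$. For each sequence $(i_1,\dots,i_N)$ of indices in $\{1,\dots,k\}$, consider the fictitious run in which the $t$th answer is computed with $g_{i_t}$ as the only one of the $g_i$. The true run coincides with one of these $k^N$ runs.

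A fictitious run makes only adaptive linear measurements of the $g_i$. Given those measurements, the $g_i$ are independent, and each is standard Gaussian on the orthogonal complement of the vectors at which it was measured. At least $k/2$ of them were measured at most $p/2$ times. Projection on such a complement changes $X$ by a matrix of rank at most $p/2$, so the projected matrix has $s_{p/2}\ge n^{-8}$. By (11), the probability of (10) is at most

$$k^NN^k(\rho n^{10})^{kp/4}\le N^kn^{-9N}=o(1).$$

This proves the claim. Now nest with $J=\lfloor\ln(1/m)/(20n\ln n)\rfloor$ and $\epsilon=w^J\epsilon_k$.

*Part* (b). We need a stage with $\eta$ constant. A bound of order $n^2/\ln n$ for such a problem is due to Zhang, Zhang, Qi and Lin [15]. For completeness we give a short proof, based like theirs on posterior means.

Let $G$ have $k=\lfloor n/100\rfloor$ independent standard Gaussian rows $g_i\in R^n$, and put

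$$F(x)=\max\Big\{n(|x|-1)_+,\ \max_i\big(1+\langle g_i,x\rangle\big)_+\Big\}.$$

The least solution of the equations $\langle g_i,z\rangle=-2$ has $E|z|^2=4k/(n-k-1)$. So with probability at least $3/4$ we have $|z|\le1/2$ and all $|g_i|\le n$. On this event $F$ vanishes on the ball of radius $1/n$ about $z$.

Work first without conditioning on that event. At each of $N$ steps, reveal the largest product $\langle g_i,x\rangle$ and its least index. Each answer imposes separate conditions on the rows, so the rows stay conditionally independent. Their conditional means $\bar g_i$, which form a matrix $\bar G$, thus satisfy $E\langle\bar g_i,\bar g_j\rangle=E\langle g_i,g_j\rangle=0$ for $i\ne j$.

Let $Q=\bar G/\|\bar G\|$, in the Frobenius norm, with $Q=0$ if $\bar G=0$. This is a function of the answers. In each of the $k^N$ fictitious runs, $\langle G,Q\rangle^2$ is dominated by a $\chi^2$ variable with $N+1$ degrees of freedom. Taking the maximum over these runs,

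$$E\Big|\sum_i\bar g_i\Big|^2=E\|\bar G\|^2\le E\langle G,Q\rangle^2\le CN\ln k .$$

A point with $F\le1/2$ has $|x|\le2$ and $\sum_i\langle g_i,x\rangle\le-k/2$. The event that such a point is submitted, and the first such point, are determined by the answers. Hence

$$\tfrac k2\,P[\text{success}]\le2\,E\Big|\sum_i\bar g_i\Big|\le2\sqrt{CN\ln k}.$$

For $N=\lfloor cn^2/\ln n\rfloor$ the probability of success is at most $1/4$. After conditioning we therefore have a $(1/n,\,1/2,\,N)$-stage, with $w=1/(6n^2)$. Nest it with $J=\lfloor\ln(1/\epsilon)/(3\ln n)\rfloor$, for which $\epsilon\le w^J/2$. ∎

The classical lower bound for convex minimization is of order $n\ln(1/\epsilon)$ [13]. Kerger [16], for deterministic methods, and the authors of [15], for randomized ones, proved bounds of order $n^2$ up to logarithms, without the factor $\ln(1/\epsilon)$. Closest to our comparison bound is the work of Basu, Kerger and Molinaro [17]. They obtain a quadratic lower bound, tight up to a logarithm, when the questions ask for bits or for signs of linear forms of a subgradient or separating normal.

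The idea of hiding a chain behind a random subspace is due to Marsden, Sharan, Sidford and Valiant [18], who use it to bound memory. Our chain consists of slabs with geometric weights. This forces a number of independent points proportional to $n$, even against randomized methods.

On $x^Tx$, reducing the distance to the minimizer by a factor $\epsilon$ corresponds to $\ln(1/m)=n\ln(1/\epsilon)$. The linear law observed in [1] thus amounts to a bounded number of trials for each halving of the volume. Over the whole class $(H)$, and for $m\le n^{-20n}$, the best comparison method needs of order $n$.

We have not determined the exact order for evaluation methods, nor for comparison methods outside the ranges of Table 1. We also do not know whether Step 3(a) can be replaced by a procedure with polynomial arithmetic cost. The algorithm establishes the optimal rate and has not been implemented.
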